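\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\intercal}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mn}{\mathcal{N}}

\begin{document}

\title{Escaping Degeneracy from Any Basis by Following Drifting Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a degenerate vertex of a linear program, the current basis restricts the edges that the Simplex method can reach. Black, Kafer and Sanit\`a showed that from a basis lying on a shadow, the shadow edge can be reached with at most $d-1$ degenerate Simplex pivots, where $d$ is the number of inequalities in a basis. Their pivots may leave the shadow, so their theorem controls only one edge.

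We prove that $d-1$ degenerate Simplex pivots suffice to cross the shadow edge and arrive at a basis that is again on the shadow. Entire shadow paths can therefore be followed, and the shadow can be tilted after every edge. By choosing the tilts suitably, we obtain a guarantee on the objective value that holds from every starting basis. As a consequence, on every half-integral polytope, however it is described, $O(d^5\log d)$ Simplex pivots lead from any feasible basis to an optimal one. A bound of this kind was previously known for 0/1 polytopes, and a result of Black shows that none exists once the denominator 2 is replaced by 3.
\end{abstract}

\section{Introduction}

The Simplex method \cite{Dan51} solves a linear program (LP) by moving between feasible bases. Each move, called a \emph{Simplex pivot}, exchanges one tight inequality for another along a direction that improves the objective function. A non-degenerate pivot crosses an edge of the feasible region, while a degenerate pivot changes only the basis. A short sequence of Simplex pivots thus traces a short monotone path. The converse is problematic: an improving edge may be unreachable from the current basis, and perturbing the LP may destroy the structure that made the path short.

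Lattice polytopes are a natural test case, because it is now known exactly when their monotone paths are short. If all vertices lie in $\{0,1,\dots,k\}^n$ with $k\le 2$, then every vertex has a monotone path to an optimum of length at most three times the dimension \cite{Bla23}. For $k=3$, exponentially many edges may be needed \cite{Bla26}.

Less is known about pivots. Let $d$ be the number of inequalities in a basis. Kukharenko and Sanit\`a \cite{KS} showed that $d-1$ degenerate Simplex pivots suffice to leave a non-optimal vertex along \emph{some} edge. Together with the analysis of Kitahara and Mizuno \cite{KM13}, this gives polynomial pivot sequences when the nonzero slacks at vertices are within a polynomial factor of each other. That covers examples such as fractional matching polytopes, but not all 0/1 or half-integral polytopes.

Black, Kafer and Sanit\`a \cite[Theorem~4]{BKS26} gained control over the edge: if the basis lies on a shadow, then $d-1$ degenerate Simplex pivots make the \emph{shadow edge} available. As they point out, the basis reached at the other end of the edge need not lie on the shadow, so the theorem cannot be applied again. For 0/1-LPs they recover through basis exchanges that need not be improving. Sanit\`a \cite{San26} then proved, by a different method, that $O(d^3)$ Simplex pivots suffice from any basis of a 0/1-LP. Her proof uses the fact that a vertex of a 0/1 polytope is determined by the smallest face containing both it and a fixed optimal vertex. This already fails for a half-integral hexagon.

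\medskip
\noindent\emph{Our results.}
We strengthen the theorem of \cite{BKS26} in two steps, both valid for arbitrary polytopes. First, with the same worst-case number $d-1$ of degenerate pivots, we cross the shadow edge and arrive \emph{on the shadow}, whichever inequality enters the basis at the far end (Theorem~\ref{thm:return} in Section~\ref{sec:return}). A whole shadow path then costs at most $d$ Simplex pivots per edge.

Second, we dispense with a well-chosen starting basis. Every basis lies on some shadow, but that shadow may be very long. We let it drift, by mixing the entering inequality into the auxiliary objective. Call an edge \emph{deep} if it ends on a supporting hyperplane and starts a constant fraction of the polytope's width away from it. We show that, from any basis, the optimality gap halves within $O(d^2)$ deep edges (Theorem~\ref{thm:drift} in Section~\ref{sec:drift}).

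On half-integral polytopes deep edges cannot be avoided for long. We deduce that $O(d^5\log d)$ Simplex pivots suffice from any basis and for any description (Theorem~\ref{thm:half} in Section~\ref{sec:half}). This settles $k=2$, the only case left open by \cite{San26} and \cite{Bla26}. The same argument gives a polynomial bound in $n$ and $k$ for lattice polytopes inscribed in a sphere. For 0/1 polytopes, the bound of \cite{San26} is better than ours. Finally, we show that without a shadow hypothesis it is NP-hard to decide whether a given edge can be reached at all (Proposition~\ref{prop:hard}).

As in \cite{KS,BKS26,San26}, our pivots are found with the help of auxiliary LPs. The results describe what Simplex pivots can achieve, and do not give a faster way to solve LPs.

\section{Preliminaries}

\paragraph{Notation and setting}
We study LPs with rational data of the form
\begin{equation}\label{lp}
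\max\{c^\T x : x\in P\},\qquad P=\{x\in\R^n : Ax=b,\ Dx\le h\},
\end{equation}
where $P$ is a nonempty polytope. Let $d=n-\rank(A)$. Then $\dim P\le d$, and we assume $d\geq 2$. Redundant inequalities are allowed, and $c$ need not be generic.

We write $D_j$ for the $j$th row of $D$, viewed as a column vector. Its \emph{slack} is $\sigma_j(x)=h_j-D_j^\T x$, and $T(x)=\{j:\sigma_j(x)=0\}$. We fix an optimal vertex $x^*$ and call $g(x)=c^\T(x^*-x)$ the \emph{gap} of $x$. A direction $z$ is \emph{improving} if $c^\T z>0$. We write $u\equiv u'$ if $u-u'$ lies in the row space of $A$.

\paragraph{Bases, cones, pivots}
The feasible cone at a vertex $x$ is $\mc(x)=\{z\in\ker A: D_j^\T z\le 0\text{ for } j\in T(x)\}$. Its extreme rays are the \emph{edge-directions} at $x$.

A \emph{basis} at $x$ is a set $B\subseteq T(x)$ of $d$ indices whose rows are linearly independent as functions on $\ker A$. We then write $x=x^B$. For $i\in B$, the \emph{pivot-direction} $z^i\in\ker A$ is defined by $D_i^\T z^i=-1$ and $D_l^\T z^i=0$ for $l\in B\setminus\{i\}$. Its positive multiples are said to be \emph{available} at $B$. For all $s\in\ker A$ and $w\in\R^n$,
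\begin{equation}\label{eq:expand}
s=\sum_{i\in B}(-D_i^\T s)\,z^i,\qquad w\equiv\sum_{i\in B}(-w^\T z^i)\,D_i .
\end{equation}
Both expansions are unique. We call the numbers $-w^\T z^i$ the \emph{coefficients of $w$ in $B$}.

A \emph{Simplex pivot} selects an improving $z^i$ and moves along it to the last feasible point $x'$. It then replaces $i$ by any \emph{valid entering index}, that is, any $j\in T(x')$ with $D_j^\T z^i>0$. The pivot is \emph{degenerate} if $x'=x$.

For a set $X$ of indices, let
\[
\mn(X)=\Big\{w\in\R^n : w\equiv \sum_{j\in X}y_jD_j\text{ for some } y\ge 0\Big\}.
\]
By duality, $\mn(x):=\mn(T(x))$ is the set of objectives maximized over $P$ at $x$. We have $\mn(B)\subseteq\mn(x^B)$, and $B$ is \emph{optimal} if $c\in\mn(B)$.

\paragraph{Shadows and shadow edges}
We use the parametric description of shadows.

\begin{defn}
Let $x$ be a non-optimal vertex and $u\in\mn(x)$. Set
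\[
\tau(x,u)=\max\{t\ge 0: u+tc\in\mn(x)\}=\min_s \frac{-u^\T s}{c^\T s},
\]
where $s$ ranges over the improving edge-directions at $x$. Any $s$ attaining the minimum is a \emph{shadow edge of $u$ at $x$}.
\end{defn}

Equivalently, the shadow edges are the improving edge-directions orthogonal to $u+\tau(x,u)c$.

To compare with \cite{BKS26}, consider a basis $B$ at a non-optimal vertex. It is on the $(v,c)$-shadow in their sense if $u=-v+t_0c\in\mn(B)$ for some $t_0\ge0$, and $v^\T z>0$ for all improving $z$ in the cone generated by its pivot-directions. The second condition is automatic when $t_0>0$. Their shadow edge maximizes $c^\T s/v^\T s$, so it is the shadow edge of $u$. Their genericity assumption makes it unique.

\section{Degenerate pivots can return to the shadow quickly}\label{sec:return}

This section proves the following theorem.

\begin{thm}\label{thm:return}
Let $B$ be a basis at a non-optimal vertex $x$, let $u\in\mn(B)$, and let $w=u+\tau(x,u)c$. One can compute in polynomial time a sequence of at most $d-1$ degenerate Simplex pivots from $B$ to a basis $B^*$ with the following properties.
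\begin{enumerate}[(i)]
\item A shadow edge $s$ of $u$ at $x$ is available at $B^*$.
\item If $B'$ is obtained from $B^*$ by pivoting along $s$ with any valid entering index $j$, then
\[
w+\theta D_j\in\mn(B')\qquad\text{for all }\theta\ge0 .
\]
\end{enumerate}
\end{thm}

Property (i) is the conclusion of \cite{BKS26}, and (ii) is new. If $B$ is on the $(v,c)$-shadow, then $w=-v+t_1c$ with $t_1=v^\T s/c^\T s>0$. Thus (ii) with $\theta=0$ says that $B'$ is on the $(v,c)$-shadow too.

Two differences from \cite{BKS26} should be noted. Their count saves one pivot for each inequality of $B$ that is tight on the edge. We do not claim this saving, since our pivots may remove such inequalities. Also, they are given $s$ and then work in strongly polynomial time, whereas we are not given $s$ and solve polynomially many LPs. A strongly polynomial LP algorithm, as recently announced (see \cite{LTF26}), could be used for these, but we do not rely on one.

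\paragraph{Part I: Leaving a vertex within a face}
We begin with the antistalling procedure of \cite{KS}, applied to a face. We include the short proof for completeness.

\begin{lem}[from \cite{KS}]\label{lem:ks}
Let $B$ be a basis at $x$ and $K\subseteq B$. Let $s\in\mc(x)$ be improving, with $D_l^\T s=0$ for all $l\in K$. Then at most $d-1-|K|$ degenerate Simplex pivots lead to a basis that contains $K$ and has an improving pivot-direction $z^i\in\mc(x)$ with $i\notin K$.
\end{lem}

\begin{proof}
By \eqref{eq:expand}, $s$ is a nonnegative combination of the $z^i$ with $i\in B\setminus K$. Hence one of these, say $z^i$, is improving. If $z^i\in\mc(x)$, we stop.

Otherwise, let $\beta\ge0$ be maximal with $s+\beta z^i\in\mc(x)$. Some $j\in T(x)$ satisfies $D_j^\T z^i>0$ and $D_j^\T(s+\beta z^i)=0$. Exchanging $i$ for $j$ is a degenerate Simplex pivot, after which the hypotheses hold for $K\cup\{j\}$ and $s+\beta z^i$. The hypotheses imply $|K|\le d-1$, because $s\neq0$. This gives the bound.
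\end{proof}

\paragraph{Part II: Restoring the shadow}
Following \cite{BKS26}, we perform shadow pivots in smaller and smaller faces: once an index enters, it is locked in the basis. The danger is that the coefficient of $w$ at a locked index may later become negative, and this is how the shadow is lost. We prevent it by locking only indices whose sign constraint has been made redundant.

The case $u=0$, $\tau=1$ of the next lemma leads to an optimal basis at an optimal vertex. That case is \cite[Lemma~5]{San26}, which builds on Fukuda and Terlaky \cite{FT00}. The idea of guiding the pivots by a dual solution also comes from these works.

\begin{lem}\label{lem:transport}
Let $B$ be a basis at a vertex $x$, let $u\in\mn(B)$ and $\tau\ge0$, and suppose that $w=u+\tau c\in\mn(x)$. One can compute in polynomial time a sequence of $\ell\le d$ degenerate Simplex pivots from $B$ to a basis in which all coefficients of $w$ are nonnegative and at least $\ell$ are positive.
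\end{lem}

\begin{proof}
For $I\subseteq U\subseteq T(x)$, define the polyhedron
\[
Y(U,I)=\Big\{y\in\R^{T(x)} : \sum_j y_jD_j\equiv w,\quad y_j=0\ \ (j\notin U),\quad y_j\ge0\ \ (j\in U\setminus I)\Big\}.
\]
We maintain a current basis $B$ at $x$ and sets $I\subseteq B\subseteq U\subseteq T(x)$ such that:
\begin{enumerate}[(a)]
\item $Y(U,I)$ is nonempty, and each of its points is strictly positive on $I$;
\item for some $t\ge0$, we have $w^\T z^i\le t\,c^\T z^i$ for all $i\in B\setminus I$.
\end{enumerate}
Condition (b) says that the coefficients of $w-tc$ in $B$ are nonnegative outside $I$. Initially both conditions hold with $I=\emptyset$, $U=T(x)$ and $t=\tau$. Each pivot will add one index to $I$, so there are at most $d$ pivots.

Let $t\ge0$ be the smallest number satisfying (b). If $t=0$, then the coefficient vector of $w$ in $B$, padded with zeros, lies in $Y(U,I)$. By (a) it is positive on $I$, and we are done.

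Suppose $t>0$. The inequalities of (b) with $c^\T z^i\le0$ remain valid when $t$ decreases. By minimality of $t$, there is thus an $i\in B\setminus I$ with
\begin{equation}\label{eq:leaving}
c^\T z^i>0\qquad\text{and}\qquad w^\T z^i=t\,c^\T z^i>0 .
\end{equation}

Next, delete indices of $U\setminus B$ from $U$, one at a time, for as long as this is possible without making $Y(U,I)$ empty. The polyhedron only shrinks, so (a) is preserved. When no further deletion is possible,
\begin{equation}\label{eq:positive}
y_j>0\qquad\text{for all } y\in Y(U,I)\text{ and all } j\in U\setminus B .
\end{equation}
Take any $y\in Y(U,I)$. Then
\[
0<w^\T z^i=-y_i+\sum_{j\in U\setminus B}y_j\,D_j^\T z^i ,
\]
and $y_i\ge0$ because $i\notin I$. Hence some $j\in U\setminus B$ has $D_j^\T z^i>0$. As $j\in T(x)$, passing to $\tilde B=(B\setminus\{i\})\cup\{j\}$ is a degenerate Simplex pivot. Set $\tilde I=I\cup\{j\}$, so that $\tilde I\subseteq\tilde B\subseteq U$.

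We check (a). If some $y'\in Y(U,\tilde I)$ had $y'_j<0$, then the segment from $y$ to $y'$ would contain a point of $Y(U,I)$ whose $j$th entry is zero. This contradicts \eqref{eq:positive}. Thus $Y(U,\tilde I)=Y(U,I)$, and its points are positive on $\tilde I$ by (a) and \eqref{eq:positive}.

We check (b). By \eqref{eq:leaving}, the coefficient of $w-tc$ at $i$ is zero. Its expansion in $B$ is therefore also its expansion in $\tilde B$, and this is nonnegative outside $\tilde I$.

Each iteration uses linear algebra and at most $|T(x)|$ feasibility tests, all on systems formed from $A$, $D$, $c$ and $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:return}]
Compute $\tau(x,u)$ by solving an LP, and apply Lemma~\ref{lem:transport}. After $\ell$ pivots, the basis contains a set $K$ with $|K|\ge\ell$ such that $w\equiv\sum_{l\in K}y_lD_l$ and all $y_l>0$.

By the definition of $\tau(x,u)$, there is an improving $s^0\in\mc(x)$ with $w^\T s^0=0$, and another LP finds one. The terms $y_lD_l^\T s^0$ are nonpositive and sum to zero. So $D_l^\T s^0=0$ for all $l\in K$, and Lemma~\ref{lem:ks} applies. It reaches a basis $B^*\supseteq K$ after a total of at most $\ell+d-1-|K|\le d-1$ pivots. This part also takes polynomial time, as each of its fewer than $d$ steps multiplies the guiding direction by a matrix of polynomial size.

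Let $s=z^i$ be the direction that Lemma~\ref{lem:ks} provides. It lies in $\mc(x)$ and is tight on $d-1$ independent rows, so it is an edge-direction. Since $i\notin K$, we have $w^\T s=0$, which proves (i). The pivot along $s$ removes $i$, so $B'\supseteq K\cup\{j\}$, which proves (ii).
\end{proof}

\begin{cor}\label{cor:path}
Let $B$ be a basis and $u\in\mn(B)$. There is a sequence of Simplex pivots from $B$ to an optimal basis in which every edge crossed maximizes $u+tc$ over $P$ for some $t\geq 0$. If it crosses $L$ edges, it has at most $d(L+1)$ pivots.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:return} repeatedly with $\theta=0$, replacing $u$ by $w$ each time. At an optimal vertex, apply Lemma~\ref{lem:transport} with $u=0$ and $\tau=1$.
\end{proof}

When shadow edges are unique, this path is exactly the shadow path. In particular, one can keep a fixed auxiliary vector throughout, as the Slim Shadow and Ordered Shadow rules of \cite{BDLKS} do.

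\section{Drifting shadows make progress from any basis}\label{sec:drift}

Corollary~\ref{cor:path} is useful when $\mn(B)$ contains a vector with a short shadow path. For an arbitrary basis we exploit the freedom to take $\theta>0$ in Theorem~\ref{thm:return}. Progress is measured by the following notion, which depends on $P$ and not on its description.

\begin{defn}
Let $0<\delta\le1$. An edge of $P$, crossed from $x$ to $x'$, is \emph{$\delta$-deep} if there is an affine function $a$ with $0\le a\le1$ on $P$, $a(x')=0$ and $a(x)\ge\delta$.
\end{defn}

\begin{thm}\label{thm:drift}
Let $B$ be any basis of an LP of the form \eqref{lp}, and let $\delta\in(0,1]$ be rational. There is a sequence of Simplex pivots from $B$ to an optimal vertex, with at most $d$ pivots per edge, such that every vertex $\bar x$ reached after crossing at least $q$ edges that are $\delta$-deep satisfies
\[
g(\bar x)\le 2\exp\Big(-\frac{\delta q}{128(d+1)^2}\Big)\,g(x^B).
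\]
Its first $\ell$ pivots can be computed in time polynomial in $\ell$ and the size of the input.
\end{thm}

The auxiliary objective will be a weighted average of the slacks of inequalities that entered earlier. If this average is often large at the current vertex, then the gap decreases. If it is small at the start of a deep edge, then the new slack differs substantially from all earlier ones, and a volume argument limits how often this happens. One may view the rule as a soft version of the locking in \cite{San26}: an entering inequality is allowed to become slack again, but at a price.

Throughout this section, $M=4(d+1)$ and $\alpha=1/M$.

\paragraph{Part I: Scaling the inequalities}
We first find a central point, using Lenstra's rounding by a large simplex \cite{Len83}.

\begin{lem}\label{lem:center}
One can compute in polynomial time a point $o\in P$ such that every affine function $a$ that is nonnegative on $P$ satisfies $a(x^*)\le2a(o)$ and $\max_P a\le Ma(o)$.
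\end{lem}

\begin{proof}
Let $e=\dim P$. Take affinely independent vertices $p^0,\dots,p^e$, and let $\lambda_0,\dots,\lambda_e$ be the associated barycentric coordinates. While some vertex $p$ has $|\lambda_i(p)|>2$ for some $i$, replace $p^i$ by $p$. Such a vertex can be found by linear programming. Each replacement more than doubles the volume of the simplex. Since vertices have polynomial encoding length, there are polynomially many replacements.

Let $\bar p$ be the barycenter of the final simplex. For $x\in P$,
\[
a(x)=\sum_i\lambda_i(x)\,a(p^i)\le2(e+1)\,a(\bar p).
\]
For $o=(x^*+\bar p)/2$, both $a(x^*)$ and $a(\bar p)$ are at most $2a(o)$. The claim follows.
\end{proof}

By Lemma~\ref{lem:center}, a slack that vanishes at $o$ vanishes on all of $P$. We scale every other inequality so that $\sigma_j(o)=1$. This changes neither the bases nor the Simplex pivots.

\begin{lem}\label{lem:row}
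If the edge from $x$ to $x'$ is $\delta$-deep, then $\sigma_j(x)\ge\delta$ for some $j\in T(x')$.
\end{lem}

\begin{proof}
The function $a$ in the definition attains its minimum $0$ over $P$ at $x'$. By duality, $a=\sum_{j\in T(x')}y_j\sigma_j$ on $P$ for some $y\ge0$. We may take $y_j=0$ whenever $\sigma_j$ vanishes on $P$. Then $\sum_jy_j=a(o)\le1$, while $\sum_jy_j\sigma_j(x)=a(x)\ge\delta$.
\end{proof}

\paragraph{Part II: The pivot rule and its analysis}

\begin{defn}
The \emph{Drifting Shadow} rule with parameter $\delta$ maintains a basis $B$, a number $t\ge0$ and weights $\mu_j\ge0$ such that
\[
u:=tc+\sum_j\mu_jD_j\in\mn(B).
\]
It starts with $t=0$ and $\mu=0$. While $x=x^B$ is not optimal, it does the following.
\begin{enumerate}
\item Perform the degenerate pivots of Theorem~\ref{thm:return} for $u$, and increase $t$ by $\tau(x,u)$. Let $x'$ be the other end of the shadow edge made available.
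\item Pivot along this edge, entering an index $j\in T(x')$ that maximizes $\sigma_j(x)$.
\item If $\sigma_j(x)\ge\delta$, perform an \emph{update}: multiply $t$ and all weights by $1-\alpha$, and then add $\alpha$ to $\mu_j$.
\end{enumerate}
\end{defn}

Some inequality is tight at $x'$ and not at $x$, so the index chosen in Step~2 is a valid entering index. Theorem~\ref{thm:return}(ii) shows that $u\in\mn(B)$ is maintained: take $\theta=\alpha/(1-\alpha)$ if there is an update and $\theta=0$ otherwise. By Lemma~\ref{lem:row}, every $\delta$-deep edge causes an update.

We call $f=\sum_j\mu_j\sigma_j$ the \emph{penalty}. It is nonnegative on $P$ and satisfies $f(o)\le1$. By Lemma~\ref{lem:center},
\begin{equation}\label{eq:fbound}
f(x^*)\le2\qquad\text{and}\qquad \max_Pf\le M .
\end{equation}

For the next two lemmas, suppose that the rule started at $x^0$ and has just completed an iteration at a non-optimal vertex $\bar x$, having made $q$ updates. For $i=1,\dots,q$, let $p^i$ be the starting vertex of the edge that caused the $i$th update, and let $a_i$ be the slack of the index that entered. Let $f_i$ be the penalty after that update. Thus
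\[
f_0=0,\qquad f_i=(1-\alpha)f_{i-1}+\alpha a_i,\qquad a_i(p^i)\ge\delta .
\]

\begin{lem}\label{lem:progress}
We have $\displaystyle \ln\frac{g(x^0)}{g(\bar x)}\ge\frac\alpha2\sum_{i=1}^qf_{i-1}(p^i)$.
\end{lem}

\begin{proof}
Up to an additive constant, $u^\T p$ equals $t\,c^\T p-f(p)$. After Step~1, both $x$ and $x'$ maximize this function over $P$. Comparing $x$ with $x'$ and with $x^*$, and using \eqref{eq:fbound}, gives
\[
f(x')-f(x)=t\,\big(g(x)-g(x')\big),\qquad t\,g(x)\le f(x^*)-f(x)\le2 .
\]
Consequently,
\begin{equation}\label{eq:edge}
0\le f(x')-f(x)\le2\Big(1-\frac{g(x')}{g(x)}\Big)\le2\ln\frac{g(x)}{g(x')} .
\end{equation}

Now follow the value of the current penalty at the current vertex. It starts at zero and is never negative. By \eqref{eq:edge}, crossing edges raises it by at most $2\ln(g(x^0)/g(\bar x))$ in total. The $i$th update takes place at the end $x'$ of an edge starting at $p^i$, and $a_i(x')=0$. It therefore lowers the value by $\alpha f_{i-1}(x')$, which is at least $\alpha f_{i-1}(p^i)$ by \eqref{eq:edge}. The total decrease cannot exceed the total increase.
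\end{proof}

It remains to show that many terms of this sum are large. The next lemma is in the spirit of the bound on the eluder dimension of linear functions \cite{RVR13}.

\begin{lem}\label{lem:packing}
Let $J$ be the set of indices $i\in\{1,\dots,q\}$ with $f_{i-1}(p^i)\le\alpha\delta/2$. Then
\[
|J|\le \frac q2+(d+1)\log_2\frac{5M^2}{\delta}.
\]
\end{lem}

\begin{proof}
The affine functions on $P$ form a vector space of dimension at most $d+1$, with norm $\|a\|=\max_P|a|$. Let $\gamma=1/(1-\alpha)$. For $X\subseteq\{1,\dots,q\}$, put $\psi_X=\sum_{i\in X}\gamma^ia_i$. The recursion for $f_i$ gives
\[
\psi_{\{1,\dots,i\}}=M\gamma^if_i .
\]
All $a_i$ are nonnegative on $P$, so \eqref{eq:fbound} yields $\|\psi_X\|\le M\gamma^q\|f_q\|\le M^2\gamma^q$ for every $X$.

Let $X\ne X'$ be subsets of $J$. Let $i$ be the largest element of their symmetric difference, say $i\in X$. Then
\[
(\psi_X-\psi_{X'})(p^i)\ \ge\ \gamma^ia_i(p^i)-M\gamma^{i-1}f_{i-1}(p^i)\ \ge\ \gamma^i\delta-\gamma^{i-1}\frac\delta2\ \ge\ \frac\delta2 .
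\]
Hence the open balls of radius $\delta/4$ around the functions $\psi_X$, $X\subseteq J$, are pairwise disjoint. They lie in the ball of radius $M^2\gamma^q+\delta/4$ around zero. Comparing volumes,
\[
2^{|J|}\le\Big(1+\frac{4M^2\gamma^q}{\delta}\Big)^{d+1}\le\Big(\frac{5M^2}{\delta}\Big)^{d+1}\gamma^{(d+1)q}.
\]
Bernoulli's inequality gives $(1-\alpha)^{d+1}\ge3/4$, so $\gamma^{d+1}\le4/3<\sqrt2$. Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Run the Drifting Shadow rule from $B$. Each iteration makes at most $d$ Simplex pivots and reaches a better vertex, so the rule terminates. We may assume that $\bar x$ is not optimal. Since every $\delta$-deep edge causes an update, it suffices to prove the bound with $q$ equal to the number of updates. Lemmas~\ref{lem:progress} and~\ref{lem:packing} give
\[
\ln\frac{g(x^B)}{g(\bar x)}\ \ge\ \frac{\alpha^2\delta}{4}\,(q-|J|)\ \ge\ \frac{\delta q}{8M^2}-\frac{\delta}{16M}\log_2\frac{5M^2}{\delta}.
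\]
As $\delta\le1$ and $M\ge8$, we have $\delta\log_2(5M^2/\delta)\le\log_2(5M^2)+1\le2M$. The subtracted term is thus at most $1/8<\ln2$. Since $8M^2=128(d+1)^2$, the bound follows.

For the running time, note that after $q$ updates the weights lie in $[0,1]$ and have common denominator $M^q$. After Step~1 we have $t=(f(x')-f(x))/c^\T(x'-x)$. So every vector $u$ passed to Theorem~\ref{thm:return} has size polynomial in $q$ and the size of the input.
\end{proof}

\section{Degeneracy via drifting shadows in half-integral LPs}\label{sec:half}

A polytope is \emph{half-integral} if its vertices lie in $\{0,\frac12,1\}^n$. We make no assumption on its description. In particular, the bounds $0\le x_i\le1$ need not appear among the inequalities.

\begin{thm}\label{thm:half}
Consider an LP of the form \eqref{lp} whose feasible region is half-integral. From any basis, an optimal basis can be reached by $O(d^5\log d)$ Simplex pivots, degenerate ones included. Such a sequence can be computed in polynomial time.
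\end{thm}

To remove the dependence on $c$ from Theorem~\ref{thm:drift}, we use a version of a lemma of Goemans, which appears in Radzik's work \cite{Rad92}.

\begin{lem}\label{lem:halving}
Suppose that the vertices of $P$ lie in $\{0,\dots,k\}^n$, where $k\ge1$. If $p^1,\dots,p^r$ are non-optimal vertices with $g(p^{i+1})\le g(p^i)/2$ for all $i<r$, then $r=O(d\log(dk))$.
\end{lem}

\begin{proof}
Each $g(p^i)$ exceeds the sum of all later ones, so these numbers have $2^r$ distinct subset sums. The same is then true of the vectors $x^*-p^i$. Their subset sums are integer points of $\ker A$ with entries in $[-rk,rk]$. A point of $\ker A$ is determined by a fixed set of $d$ coordinates. Hence $2^r\le(2rk+1)^d$, which gives the claim.
\end{proof}

\begin{prop}\label{prop:lattice}
Suppose that the vertices of $P$ lie in $\{0,\dots,k\}^n$, and that every monotone path with $L$ edges contains a $\delta$-deep edge, where $\delta\in(0,1]$ is rational. Then, from any basis, an optimal basis can be reached by $O(L\,\delta^{-1}d^4\log(dk))$ Simplex pivots. They can be computed in time polynomial in this bound and the size of the input.
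\end{prop}

\begin{proof}
We work in phases. A phase starts the Drifting Shadow rule afresh at the current basis, and ends as soon as the gap has halved. Let $q=\lceil128(d+1)^2\delta^{-1}\ln4\rceil$. Any $qL$ consecutive edges include $q$ that are $\delta$-deep. By Theorem~\ref{thm:drift}, a phase therefore has at most $qL$ edges and at most $dqL$ pivots.

By Lemma~\ref{lem:halving}, an optimal vertex is reached after $O(d\log(dk))$ phases. Lemma~\ref{lem:transport} with $u=0$ and $\tau=1$ then gives an optimal basis after at most $d$ more pivots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Suppose that an edge changes the $i$th coordinate and ends with that coordinate equal to $0$ or $1$. Then it is $\frac12$-deep, as witnessed by $a(x)=x_i$ or $a(x)=1-x_i$, respectively. So an edge that is not $\frac12$-deep sends every coordinate it changes to $\frac12$.

Fix $d$ coordinates that determine the points of $\{x:Ax=b\}$. Every edge changes at least one of them. An edge that is not $\frac12$-deep therefore increases the number of these coordinates that equal $\frac12$. This can happen at most $d$ times in a row. Depth is unaffected by scaling, so Proposition~\ref{prop:lattice} applies to $2P$ with $k=2$, $\delta=\frac12$ and $L=d+1$.
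\end{proof}

The denominator in Theorem~\ref{thm:half} cannot be increased. For every $r\ge1$, Black \cite[Theorem~1.1]{Bla26} gives a lattice polytope in $[0,3]^{6r}$, an objective and a vertex from which every monotone path to the optimum has at least $2^r-1$ edges. Thus LPs with vertices in $\{0,\dots,k\}^n$ always admit Simplex pivot sequences of length polynomial in $d$, from every basis, if and only if $k\le2$. We do not claim that the exponent in Theorem~\ref{thm:half} is optimal.

Larger values of $k$ can be handled under a geometric assumption. The following corollary covers, for example, the convex hull of any set of permutations of $(1,\dots,n)$.

\begin{cor}
Suppose that the vertices of $P$ lie in $\{0,\dots,k\}^n$ and on a common Euclidean sphere. Then, from any basis, $O(nk^2d^4\log(dk))$ Simplex pivots suffice to reach an optimal basis.
\end{cor}

\begin{proof}
Let $m$ be the center of the sphere and let $x'$ be a vertex. At every vertex $x$, the affine function $a(x)=2(x'-m)^\T(x'-x)/(nk^2)$ equals $\|x-x'\|_2^2/(nk^2)$. It thus vanishes at $x'$ and takes values in $[1/(nk^2),1]$ at all other vertices. Apply Proposition~\ref{prop:lattice} with $L=1$ and $\delta=1/(nk^2)$.
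\end{proof}

\subsection{Necessity of a hypothesis on the basis}

Theorem~\ref{thm:return} controls the next edge under the hypothesis $u\in\mn(B)$. Theorem~\ref{thm:drift} has no such hypothesis, but controls only the objective value. An example in \cite{BKS26} shows that some improving edges cannot be reached from some bases. One might still hope for an efficient test that identifies exactly the reachable ones. Unless $\mathrm P=\mathrm{NP}$, there is none.

\begin{prop}\label{prop:hard}
Given an LP of the form \eqref{lp}, a basis $B$ and an improving edge-direction $s$ at $x^B$, it is NP-hard to decide whether some sequence of degenerate Simplex pivots leads from $B$ to a basis at which $s$ is available.
\end{prop}

\begin{proof}
We reduce from the NP-complete problem of deciding whether a graph has a cut with at least $k\geq1$ edges \cite{GJS76}. The variables are $\xi$, $r_1$, $r_2$, a variable $p_a$ for each node $a$, and a variable $q_{ab}$ for each ordered pair of adjacent nodes. We maximize $\xi$. All variables are nonnegative, their sum is at most $1$, and
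\begin{gather*}
\text{(A)}\ \ p_a\ge\xi,\qquad\quad \text{(B)}\ \ q_{ab}\ge p_a-p_b,\\
\text{(C)}\ \ r_1\ge\sum_{ab}q_{ab}-(k-1)\xi,\qquad
\text{(D)}\ \ r_2\ge3r_1-2\xi,\qquad
\text{(E)}\ \ r_2\ge2r_1 .
\end{gather*}
The starting basis consists of the nonnegativity constraints, so its vertex is the origin. Let $s$ be given by $\xi=1$, $p=\mathbf 1$, $q=0$ and $r=(2,4)$. It is a feasible direction, and it is determined up to scaling by the tight rows (A), (D), (E) and $q\ge0$. So it is an improving edge-direction.

Scale all improving directions to have $\xi=1$. An improving pivot-direction $z$ is then the unique solution of the $d-1$ rows $S$ that its pivot retains, read as equations. A degenerate pivot along $z$ enters a homogeneous row $j$ that $z$ violates. At the basis $S\cup\{j\}$, dropping $j$ gives the direction $-z$, which is not improving. The improving pivot-directions are thus the vectors with $\xi=1$ that satisfy one row $i\in S$ strictly and the other rows of $S\cup\{j\}$ with equality. We call the passage from $z$ to such a vector \emph{exchanging $i$ for $j$}. At the starting basis, the only improving pivot-direction is the unit vector of $\xi$.

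Suppose that a node set $X$ defines a cut with at least $k$ edges. Perform the following exchanges.
\begin{enumerate}
\item For each $a\in X$, exchange $p_a\ge0$ for (A). This sets $p_a=1$.
\item For exactly $k$ adjacent pairs with $a\in X$ and $b\notin X$, exchange $q_{ab}\ge0$ for (B). This sets $q_{ab}=1$.
\item Exchange $r_1\ge0$ for (C), then $r_2\ge0$ for (D), and then (C) for (E). The vector $r$ becomes $(1,0)$, then $(1,1)$, and then $(2,4)$.
\item For each $b\notin X$, exchange $p_b\ge0$ for (A). This sets $p_b=1$ and returns each $q_{ab}$ to $0$.
\end{enumerate}
In each exchange, the entering row is violated beforehand and the leaving row is strictly satisfied afterwards. The last direction is $s$.

Now suppose that every cut has at most $k-1$ edges. Call (A), (B), $p\ge0$ and $q\ge0$ the \emph{graph rows}. We show by induction that $S$ always consists of $r_1\ge0$, $r_2\ge0$ and graph rows. This holds at the start. Assume it for $S$, and let $z$ be the corresponding direction.

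Since $z$ is unique, each $q_{ab}$ occurs in a row of $S$, so $q_{ab}\in\{0,p_a-p_b\}$. We claim that $p$ is a 0/1 vector. If some entry had a value $\beta\notin\{0,1\}$, we could raise all entries of $p$ equal to $\beta$ by the same amount, and reset $q_{ab}=p_a-p_b$ for the rows (B) in $S$. This would give a second solution. Indeed, if $S$ contains both graph rows involving $q_{ab}$, then $p_a=p_b$ before and after the change.

It follows that $\sum q_{ab}$ is at most the size of the cut defined by $p$, and hence at most $k-1$. As $r=0$, the direction $z$ satisfies (C), (D) and (E), so the entering row is a graph row. At the new basis, dropping $r_1\ge0$ or $r_2\ge0$ gives the unit vector of that variable, which is not improving. This completes the induction. Every improving direction that becomes available thus has $r=0$, and so $s$ never becomes available.
\end{proof}

\noindent\textbf{AI Use Declaration:} This paper, including its proofs, was produced by an AI system.

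\end{document}
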